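\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Str}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Graphs that are far from controllable]{On the number and structure of graphs that are far from controllable}
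\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The walk rank of a graph on $n$ vertices is the dimension of the space reachable from the all-ones input, or equivalently the number of main eigenvalues. O'Rourke and Touri \cite{OT} showed that it equals $n$ for almost every graph. We count and describe the labelled graphs for which it is small. Almost every graph of walk rank at most $n/\log^{62}n$ is regular. For $k\le n^{1/12}$, the proportion of graphs of walk rank $k$ is $2^{-(k-1)(n-k)}(\pi n/2)^{-n/2}n^{O(k)}$, and in almost all of them all but at most $2k-2$ vertices have the same degree. For fixed $k$, we obtain an asymptotic formula when $n$ is even and the order of magnitude when $n$ is odd. The proofs use Littlewood--Offord counting arguments, over the integers and modulo a large prime.
\end{abstract}

\maketitle

\section{Introduction}

A graph with adjacency matrix $A$ defines a linear system $\dot x=Ax+u\1$, in which every vertex receives the same input $u$. By Kalman's criterion, the states that can be reached from the origin are the linear combinations of $\1,A\1,A^2\1,\ldots$. The dimension of this space measures how much of the network can be controlled.

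\begin{definition}[Walk rank]
Let $G$ be a simple graph on the vertex set $\{1,\ldots,n\}$ with adjacency matrix $A$. Set
$$ \K=\K(G):=\spn\{\1,A\1,\ldots,A^{n-1}\1\}\subseteq\R^n. $$
The \emph{walk rank} of $G$ is $r(G):=\dim\K$. The graph is \emph{controllable} if $r(G)=n$.
\end{definition}

The walk rank is also the number of \emph{main eigenvalues} of $G$, that is, of distinct eigenvalues whose eigenspace is not orthogonal to $\1$ \cite{Ha,Ro}. It equals one exactly when $G$ is regular. Cvetkovi\'c \cite{Cv} asked in 1978 for a characterization of the graphs with exactly $k$ main eigenvalues. Already for $k=2$ these graphs are very varied; for instance, they can have arbitrarily many distinct degrees \cite{HKLQ}.

Let $G_n$ be the Erd\H{o}s--R\'enyi graph $G(n,1/2)$, which is uniformly distributed over the labelled graphs on $n$ vertices. Confirming a conjecture of Godsil \cite{G}, O'Rourke and Touri \cite{OT} proved that $\Prob(r(G_n)<n)=O(n^{-\alpha})$ for every $\alpha>0$. We study the opposite end of the distribution.

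\begin{question}\label{q:main}
How many graphs are far from controllable, and what does a typical one look like?
\end{question}

Our first answer is that a single obstruction accounts for almost all graphs of small walk rank, even when ``small'' is allowed to be within a polylogarithmic factor of $n$.

\begin{theorem}\label{thm:regular}
Almost every labelled graph on $n$ vertices with walk rank at most $n/\log^{62}n$ is regular. More precisely,
$$ \Prob\left(G_n\text{ is not regular}\ \middle|\ r(G_n)\le\frac{n}{\log^{62}n}\right)=2^{-n+O(\log n)}. $$
\end{theorem}

\begin{remark}\label{rem:twins}
We have not optimized the exponent $62$. The threshold cannot be raised to $n-(1/2-\eps)\log_2n$. Indeed, a given product of $m$ disjoint transpositions is an automorphism of $G_n$ with probability at least $2^{-mn}$, and then $r(G_n)\le n-m$. In comparison, $G_n$ is regular with probability $n^{-n/2}e^{O(n)}$.
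\end{remark}

Our second answer concerns each fixed rank. Together with the description in Theorem \ref{thm:fixed}, it settles the ``almost all'' form of Cvetkovi\'c's problem for fixed $k$.

\begin{theorem}\label{thm:intro}
For every $k\ge2$ there is an explicit constant $c_k>0$ such that, as $n\to\infty$ through even integers,
$$ \Prob(r(G_n)=k)=(c_k+o(1))\,n^{5(k-1)/2}\,2^{-(k-1)n}\,(\pi n/2)^{-n/2}. $$
For odd $n$, the probability is smaller than this expression by a factor of order $n$. For either parity, in almost every graph of walk rank $k$, all but at most $2k-2$ vertices have the same degree.
\end{theorem}

The usual explanation for a loss of controllability is an equitable partition \cite{RME}, since such a partition with $k$ cells forces $r(G)\le k$. This explanation turns out to be atypical when $k$ is large. Among graphs of even order and walk rank $k$, the limiting proportion that have an equitable partition with $k$ cells decays exponentially in $k$ (Corollary \ref{cor:equitable}).

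\subsection{Overview and outline}
Earlier work on graphs with few main eigenvalues consists mainly of constructions and of classifications within special families; see \cite{Ha,HKLQ,HHL,Ro}. It has long been known that the walk rank can be smaller than the number of cells in every equitable partition \cite{Cv,Ro}. The case $k=1$ of Question \ref{q:main} is the enumeration of regular graphs by McKay and Wormald \cite{MW}, whose formula we use. We know of no earlier asymptotic count for any $k\ge2$.

The probabilistic work that followed \cite{OT} concerns full or nearly full rank. It includes directed graphs \cite{LO}, switchings of a given graph \cite{AKMP}, and Xiang's study of the walk matrix modulo primes \cite{X}. The events considered here have superexponentially small probability. The sign symmetry used in \cite{OT} supplies only $n$ random bits, and reduction modulo a fixed prime cannot distinguish equal degrees from congruent degrees, so neither device reaches this scale by itself.

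For small $k$, we adapt a greedy inverse Littlewood--Offord argument of Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} to the rows of the walk matrix. That argument belongs to a line of work that includes \cite{KKS,TV,FJLS}. When $k$ exceeds $\sqrt n$, the first $k$ columns of the walk matrix have more bits than the graph itself. We then work modulo a prime of superpolynomial size. The main difficulty is that the symmetry of $A$ makes about $k^2/2$ of the resulting equations redundant, and they have to be accounted for almost exactly. This is done in Lemmas \ref{lemma:relative} and \ref{lemma:block}.

Section \ref{sec:nearly} introduces the graphs that turn out to be typical. Section \ref{sec:results} contains the general results, and Section \ref{sec:deduce} derives Theorems \ref{thm:regular} and \ref{thm:intro} from them. Small ranks are treated in Sections \ref{sec:finger}--\ref{sec:count}, and large ranks in Sections \ref{sec:modp} and \ref{sec:large}.

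\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $e_u$ is the $u$th coordinate vector. For $U\subseteq[n]$, we write $x_U$ for the restriction of a vector $x$ and $W_U$ for the rows of a matrix $W$ indexed by $U$. We identify $\R^U$ with the vectors supported on $U$. Logarithms are natural unless a base is shown. Asymptotic notation refers to $n\to\infty$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Implied constants are absolute, except that they may depend on $k$ when $k$ is fixed. We set
$$ \rho_n:=(\pi n/2)^{-n/2},\qquad \Theta:=\sum_{t\in\Z}e^{-(t+1/2)^2}. $$

\section{Nearly regular graphs}\label{sec:nearly}

It is convenient to use the sign matrix $S:=2A-\1\1^\T$, whose diagonal entries are $-1$. A subspace containing $\1$ is invariant under $A$ if and only if it is invariant under $S$. Hence $\K$ is also the span of the vectors $S^t\1$, as in \cite{OT}.

\begin{definition}[Nearly regular]\label{def:nearly}
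Let $r(G)=k<n/4$. We call $G$ \emph{nearly regular} if there are a proper subset $T\subset[n]$, a partition $T=T_0\cup C_1\cup\dots\cup C_c$ with $|C_i|\ge2$, and vectors $y_i\in\{\pm1\}^{C_i}$ such that:
\begin{itemize}
\item each vertex of $T_0$ is adjacent to all or none of the vertices outside $T$;
\item for $a\notin T$ and $1\le i\le c$, we have $(S_{au})_{u\in C_i}=\sigma_{ai}y_i$ for a sign $\sigma_{ai}$;
\item $\K=\R\1\oplus\K_0$, where $\K_0:=\{x\in\R^T:x\perp y_1,\ldots,y_c\}$.
\end{itemize}
We allow $T_0=\emptyset$ and $c=0$. We call $T$ the \emph{exceptional set} and $C_1,\ldots,C_c$ the \emph{classes}.
\end{definition}

Comparing dimensions gives $|T|=k-1+c$, so $c\le k-1$ and $|T|\le2k-2$. Every vector in $\K$ is constant off $T$. In particular, the vertices outside $T$ all have the same degree. The space $\K$ determines $T$, the classes, and each $y_i$ up to sign. Two vertices of a class have either equal or complementary neighbourhoods outside $T$, and we call them \emph{twins} or \emph{anti-twins} accordingly.

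We will count these graphs with the following form of the McKay--Wormald theorem.

\begin{lemma}[Degree sequences]\label{lemma:degrees}
Let $d_1,\ldots,d_m$ be integers, and put $\delta_v:=2d_v-(m-1)$. Let $\mu_1$ and $\mu_2$ be the averages of $\delta_v$ and $\delta_v^2$. Let $P$ be the probability that $G_m$ has degree sequence $(d_v)$.
\begin{enumerate}[(i)]
\item If $\sum_v d_v$ is even and $\max_v|\delta_v|=O(1)$, then
$$ P=(\sqrt{2e}+o(1))\,\rho_m\exp(\mu_1^2/4-\mu_2/2). $$
\item In all cases, $P=O(\rho_m e^{-\mu_1^2/8})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the degrees have even sum and differ from each other by $O(1)$, and that their average is $\beta(m-1)$ with $\beta\in[1/3,2/3]$. By \cite{MW}, the number of graphs with these degrees is then
$$ (\sqrt2\,e^{1/4}+o(1))\left(\beta^\beta(1-\beta)^{1-\beta}\right)^{\binom m2}\prod_v\binom{m-1}{d_v}. $$
Suppose also that $|\mu_1|\le m^{0.6}$. The middle factor equals $2^{-\binom m2}\exp((1+o(1))\mu_1^2/4)$, and Stirling's formula gives
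$$ 2^{1-m}\binom{m-1}{d_v}=\sqrt{\frac{2}{\pi(m-1)}}\exp\left(-\frac{\delta_v^2}{2m}-\frac1{4m}+o\Big(\frac{1+\delta_v^2}{m}\Big)\right). $$
Therefore
\begin{equation}\label{eq:MW}
P=\sqrt{2e}\,\rho_m\exp\left(\mu_1^2/4-\mu_2/2+o(1+\mu_2)\right),
\end{equation}
which proves (i).

If $d_u\ge d_v+2$, replacing $(d_u,d_v)$ by $(d_u-1,d_v+1)$ does not decrease $P$. To see this, fix the edge $uv$, the edges avoiding $u$ and $v$, and the number of neighbours that each other vertex has in $\{u,v\}$. When these data are compatible with the degrees, they have $\binom{a}{(a+d_u-d_v)/2}$ completions, where $a$ counts the vertices with exactly one such neighbour. So in (ii) we may assume that the degrees differ by at most one. For $|\mu_1|\le m^{0.6}$, the bound follows from \eqref{eq:MW}. For larger $|\mu_1|$, Hoeffding's inequality for the number of edges gives $P\le e^{-\mu_1^2/4}=O(\rho_me^{-\mu_1^2/8})$.
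\end{proof}

Summing over the common degree recovers the count of regular graphs in \cite{MW}:
\begin{equation}\label{eq:reg}
\Prob(r(G_n)=1)\asymp\rho_n,\qquad\text{and}\qquad \Prob(r(G_n)=1)\sim\sqrt{2e}\,\Theta\rho_n\quad\text{for even }n.
\end{equation}

\section{Main results}\label{sec:results}

\subsection{Results for small rank}

\begin{theorem}[Main result: small rank]\label{thm:small}
Uniformly for $1\le k\le n^{1/12}$,
$$ \Prob(r(G_n)=k)=2^{-(k-1)(n-k)}\rho_n\,n^{O(k)}. $$
Conditionally on $r(G_n)=k$, the graph $G_n$ is nearly regular with probability at least $1-(3/4)^{n-o(n)}$.
\end{theorem}

The constant $c_k$ is expressed through the controllability of a small Wigner matrix. Let $M$ be a random symmetric matrix of order $k-1$ with independent entries on and above the diagonal. Its diagonal entries are uniform on $\{0,-1\}$. Its other entries equal $0$ with probability $1/2$ and $\pm1$ with probability $1/4$ each. Let $b\in\{0,1\}^{k-1}$ have independent entries with $\Prob(b_i=1)=1/(1+e^{-2})$. Let $\vartheta$ be a random integer with $\Prob(\vartheta=t)=e^{-(t+1/2)^2}/\Theta$. Take $M,b,\vartheta$ independent, and define
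$$ \mathcal C_k:=\{(M,b)\text{ is controllable and }\vartheta\text{ is not an eigenvalue of }M\},\qquad \kappa_k:=\Prob(\mathcal C_k). $$
Here $(M,b)$ is controllable if the vectors $M^tb$ span $\R^{k-1}$.

\begin{remark}\label{rem:path}
Let $M$ be the adjacency matrix of a path, with $M_{11}$ changed to $-1$ if its order is odd. Let $b=e_1$ and $\vartheta=4$. This triple belongs to $\mathcal C_k$ and has $\det M=\pm1$. In particular, $\kappa_k>0$.
\end{remark}

\begin{theorem}[Main result: fixed rank]\label{thm:fixed}
Fix $k\ge2$.
\begin{enumerate}[(i)]
\item As $n\to\infty$ through even integers,
$$ \Prob(r(G_n)=k)\sim\sqrt{2e}\,\Theta\rho_n\cdot\frac{\kappa_k}{(k-1)!}\left(\sqrt{\frac\pi2}\,\cosh(1)\,\frac{n^{5/2}}{2^{n-k}}\right)^{k-1}. $$
Conditionally on $r(G_n)=k$, with probability $1-o(1)$ the graph is nearly regular and $T$ consists of $k-1$ classes of size two. The conditional probability that all of them are pairs of anti-twins tends to $\Prob(b=\1\mid\mathcal C_k)$.
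\item As $n\to\infty$ through odd integers,
$$ \Prob(r(G_n)=k)\asymp n^{5(k-1)/2-1}\,2^{-(k-1)n}\rho_n. $$
Conditionally on $r(G_n)=k$, with probability $1-o(1)$ the graph is nearly regular and $|T|=2k-3$.
\end{enumerate}
\end{theorem}

The case $k=2$ can be stated without auxiliary notation.

\begin{corollary}[Two main eigenvalues]\label{cor:two}
For odd $n$, almost every graph with two main eigenvalues is a regular graph together with an isolated or a dominating vertex. For even $n$, almost every such graph has two vertices of equal degree such that each remaining vertex is adjacent to exactly one of them, and the remaining vertices have a common degree. Moreover, for even $n$,
$$ \Prob(r(G_n)=2)\sim2\sqrt\pi\,e^{3/2}(\Theta-e^{-1/4})\,n^{5/2}2^{-n}\rho_n. $$
\end{corollary}

Recall that a partition of the vertices is \emph{equitable} if the vectors that are constant on its cells form an $A$-invariant subspace.

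\begin{corollary}[Equitable partitions]\label{cor:equitable}
Fix $k\ge2$, and let $n\to\infty$ through even integers. Among the graphs of walk rank $k$, the proportion that have an equitable partition with $k$ cells tends to a limit $\pi_k$. We have $\pi_2=1$ and $\pi_k<1$ for $k\ge3$. As $k\to\infty$,
$$ \kappa_k\to1\qquad\text{and}\qquad\pi_k\sim(1+e^{-2})^{1-k}. $$
\end{corollary}

\subsection{Results for large rank}

\begin{theorem}[Main result: large rank]\label{thm:large}
Let $n$ be sufficiently large, and let $j,k$ be integers with $\log_2n\le j\le k\le n/j^{61}$. Then
$$ \Prob(j\le r(G_n)\le k)\le e^{-jn/4}. $$
\end{theorem}

By Theorem \ref{thm:small} applied to rank $j$, this bound is sharp up to the constant $1/4$.

\section{Proof of Theorems \ref{thm:regular} and \ref{thm:intro} and of the corollaries}\label{sec:deduce}

In this section we take Theorems \ref{thm:small}, \ref{thm:fixed} and \ref{thm:large} for granted. Theorem \ref{thm:intro} is contained in Theorem \ref{thm:fixed}.

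\begin{proof}[Proof of Theorem \ref{thm:regular}]
Put $j:=\lceil5\log n\rceil$. Summing Theorem \ref{thm:small} over $2\le k\le j$ gives
$$ \Prob(2\le r(G_n)\le j)=2^{-n}\rho_nn^{O(1)}. $$
For large $n$ we have $j^{61}\le\log^{62}n$, so Theorem \ref{thm:large} gives
$$ \Prob(j\le r(G_n)\le n/\log^{62}n)\le n^{-5n/4}. $$
The second probability is negligible compared with the first, and \eqref{eq:reg} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
For odd $n$, Theorem \ref{thm:fixed} gives $|T|=1$, so $T=T_0$. For even $n$, note that $\mathcal C_2=\{b=1,\ \vartheta\ne M\}$. Hence the single class is a pair of anti-twins, and $\K$ consists of the vectors that are constant on this pair and on its complement. Finally,
$$ \kappa_2=\frac{1-e^{-1/4}/\Theta}{1+e^{-2}}, $$
which gives the formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equitable}]
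A graph of walk rank $k$ has an equitable partition with $k$ cells exactly when $\K$ is the space of vectors constant on the cells of some partition. Suppose that $T$ consists of $k-1$ pairs. If all of them are anti-twins, then the pairs and $[n]\setminus T$ form such a partition. If $\{u,u'\}$ is a pair of twins, then $\K$ contains $e_u-e_{u'}$ but not its coordinatewise square, so no such partition exists. Thus
$$ \pi_k=\Prob(b=\1\mid\mathcal C_k). $$
This equals one for $k=2$, and it is less than one for $k\ge3$ by Remark \ref{rem:path}.

We use two known facts about Wigner matrices with fixed bounded atom variables, the off-diagonal one being symmetric and non-degenerate. First, such a matrix is controllable from $\1$ with probability tending to one, and also from an independent vector with iid non-degenerate entries \cite[Section 3]{OT}. Second, any given real number is an eigenvalue with probability tending to zero \cite{V}. The law of $\vartheta$ does not depend on $k$, so both $\Prob(\mathcal C_k)$ and $\Prob(\mathcal C_k\mid b=\1)$ tend to one. Hence $\pi_k\sim\Prob(b=\1)=(1+e^{-2})^{1-k}$.
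\end{proof}

\section{Small ball probabilities via fingerprints}\label{sec:finger}

The first assertion below is due to Odlyzko \cite{Od}. The gap in the second is also known; see \cite{MeW}.

\begin{lemma}[Subspaces and the cube]\label{lemma:odlyzko}
Let $H\subseteq\R^T$ be an affine subspace of codimension $s$, and let $\xi$ be uniform on $\{\pm1\}^T$. Then $\Prob(\xi\in H)\le2^{-s}$. If $\Prob(\xi\in H)>\frac34\cdot2^{-s}$, then $H$ is defined by equations of the forms $x_u=\pm1$ and $x_u=\pm x_v$.
\end{lemma}
\begin{proof}
On $H$, some $s$ coordinates are affine functions of the others. This gives the first bound. Let $f$ be one of these functions. If $f^2-1$ does not vanish on the whole cube, then it is nonzero on at least a quarter of it, since it has degree at most two. In that case $\Prob(\xi\in H)\le\frac34\cdot2^{-s}$. Otherwise all cross terms in $f^2$ vanish, so $f$ is $\pm1$ or $\pm x_v$.
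\end{proof}

Let $p$ be an odd prime, and let $(w_u)_{u\in I}$ be vectors in $\F_p^s$. If the $\xi_u$ are independent and uniform on $\{0,1\}$, then Fourier inversion gives, for $U\subseteq I$,
\begin{equation}\label{eq:fourier}
\max_y\Prob\Big(\sum_{u\in U}\xi_uw_u=y\Big)\le p^{-s}\sum_{\theta\in\F_p^s}\prod_{u\in U}\Big|\cos\frac{\pi\,\theta\cdot w_u}p\Big|.
\end{equation}
As in \cite{KKS}, we compare this sum with a lazier one. Let $\eta_u$ be independent, equal to $0$ with probability $3/4$ and to $\pm1$ with probability $1/8$ each. Define
$$ X_U:=\sum_{u\in U}\eta_uw_u,\qquad f_U(y):=\Prob(X_U=y),\qquad N_U(y):=\Big(1-\frac{f_U(y)}{f_U(0)}\Big)^{1/2}. $$
The characteristic function of $X_U$ is
$$ \phi_U(\theta)=\prod_{u\in U}\Big(\frac34+\frac14\cos\frac{2\pi\,\theta\cdot w_u}p\Big)>0. $$
Since $|\cos x|\le\frac34+\frac14\cos2x$, the right-hand side of \eqref{eq:fourier} is at most $f_U(0)$. In particular, $f_U(0)\ge p^{-s}$. Also,
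$$ N_U(y)^2=\frac{\sum_\theta\phi_U(\theta)\,|1-e^{2\pi i\theta\cdot y/p}|^2}{2\sum_\theta\phi_U(\theta)}, $$
so $N_U$ is well defined and $N_U(y+y')\le N_U(y)+N_U(y')$.

Part (i) of the next lemma is the greedy selection of \cite{CJMS}. It finds a small set $U$, the \emph{fingerprint}, that confines all the other vectors. Part (ii) gains a factor for each dimension that they span.

\begin{lemma}[Fingerprints]\label{lemma:finger}
Let $J\ge1$.
\begin{enumerate}[(i)]
\item Every $U_0\subseteq I$ is contained in a set $U\subseteq I$ with $|U|\le|U_0|+16J^2s\log p$ such that $N_U(w_v)\le1/(2J)$ for all $v\in I\setminus U$.
\item Let $U\subseteq I$, and let $B\subseteq\Z^s$ consist of vectors $y$ with $\|y\|_\infty<p/(2J)$ and $N_U(y\bmod p)\le1/(2J)$. Let $d$ be the dimension of the real span of $B$, and let $\overline B$ be the $\F_p$-span of its reduction. If $h$ is a positive integer with $3dh\le J$, then
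$$ |B|\,f_U(0)\le2h^{-d}\,\Prob(X_U\in\overline B). $$
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\notin U$ we have $f_{U\cup\{v\}}(0)=f_U(0)(1-N_U(w_v)^2/4)$. Start from $U_0$, and keep adding elements $v$ with $N_U(w_v)>1/(2J)$. Each step multiplies $f_U(0)$ by at most $e^{-1/(16J^2)}$, while $f_U(0)\ge p^{-s}$ throughout. This proves (i).

For (ii), choose $g_1,\ldots,g_d\in B$ that span a parallelepiped of largest volume. By Cramer's rule, every element of $B$ has coordinates in $[-1,1]$ in this basis. Hence the $h^d$ translates
$$ B+3(a_1g_1+\dots+a_dg_d),\qquad a_i\in\{0,\ldots,h-1\}, $$
are disjoint. Each of their points is a sum of at most $J$ elements of $B$. So these points have sup norm less than $p/2$ and remain distinct modulo $p$. They lie in $\overline B$ and satisfy $N_U\le1/2$, which means $f_U\ge\frac34f_U(0)$. Summing $f_U$ over them proves (ii).
\end{proof}

\section{Reduction to nearly regular graphs}\label{sec:reduction}

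\begin{proposition}\label{prop:reduction}
Uniformly for $2\le k\le n^{1/12}$,
$$ \Prob(r(G_n)=k\text{ and }G_n\text{ is not nearly regular})\le(3/4)^n\,2^{-(k-1)n}\rho_n\,e^{o(n)}. $$
\end{proposition}
\begin{proof}
Let $r(G)=k$, and let $W$ be the matrix with columns $\1,A\1,\ldots,A^{k-1}\1$. Its rows $w_u\in\Z^k$ span $\R^k$. They have first coordinate $1$ and entries in $[0,n^{k-1}]$, so each row has at most $n^{k^2}$ possible values. We have
\begin{equation}\label{eq:companion}
AW=W\Gamma,
\end{equation}
where $\Gamma$ is the companion matrix of a monic rational divisor of the characteristic polynomial of $A$. This divisor has integer coefficients and roots in $[-n,n]$. So there are $n^{O(k^2)}$ possibilities for $\Gamma$.

Set
$$ J:=n^{0.28},\qquad t:=\lceil50J^2k^2\log n\rceil, $$
and note that $k^3t\log n=o(n)$. Start with $V=\R^k$. As long as a proper subspace of $V$ contains all but at most $t$ of the rows lying in $V$, replace $V$ by that subspace. For the final $V$, let $d:=\dim V$ and $T:=\{u:w_u\notin V\}$. Then $|T|\le kt$ and $d\ge1$. Moreover, the rows in $V$ still span $V$ after any $t$ of them are deleted.

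\emph{Case 1: $d\ge2$.} Fix a prime $p\in(n^{k+1},2n^{k+1})$. Apply Lemma \ref{lemma:finger}(i) to the rows in $V$, with $U_0=\emptyset$. This gives a set $U$ disjoint from $T$ with $|U|\le t$. The number of choices for $\Gamma$, $V$, $T$, $U$ and the rows indexed by $T\cup U$ is $n^{O(k^3t)}=e^{o(n)}$. Fix these data. Every remaining row lies in
$$ B:=\{y\in V\cap\Z^k:\ \|y\|_\infty\le n^{k-1},\ N_U(y)\le1/(2J)\}. $$
In particular, $B$ spans $V$. Lemma \ref{lemma:finger}(ii) gives $|B|f_U(0)\le2h^{-d}$, where $h:=\lfloor J/(3d)\rfloor$.

Now fix $W$, and expose the edges with both ends outside $T\cup U$. For $a\notin T\cup U$, row $a$ of \eqref{eq:companion} prescribes $\sum_{u\in T\cup U}A_{au}w_u$. These conditions are independent for different $a$. The rows indexed by $T$ span $\R^k/V$. So, by Lemma \ref{lemma:odlyzko}, the sum is correct modulo $V$ with probability at most $2^{-(k-d)}$. Given the edges to $T$, the sum over $U$ is correct with probability at most $f_U(0)$, by \eqref{eq:fourier}. After summing over $W$, each remaining row therefore contributes a factor of at most
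$$ |B|\,2^{-(k-d)}f_U(0)\le2^{1-k}(2/h)^d\le2^{-k}n^{-0.55}. $$
The last step uses $h\ge n^{0.28}/7$ for $d=2$, and $h/2\ge n^{0.19}$ for $3\le d\le k$. Thus Case 1 has probability at most $2^{-kn}n^{-0.55n}e^{o(n)}$, which is within the required bound.

\emph{Case 2: $d=1$.} The rows outside $T$ are proportional and have first coordinate $1$, so they are equal. Hence $\K=\R\1\oplus\K_0$ with $\K_0\subseteq\R^T$ of dimension $k-1$. Every vertex of $T$ lies in the support of some vector of $\K_0$.

For $x\in\K_0$, the vector $Sx\in\K$ is constant off $T$. So the vectors $(S_{au})_{u\in T}$, $a\notin T$, all lie in one coset $H$ of the orthogonal complement of $\K_0$ in $\R^T$.

Suppose that $H$ is defined by equations $x_u=\pm1$ and $x_u=\pm x_v$. Let $T_0$ be the set of coordinates that are constant on $H$. The equations group the other coordinates into classes. No class is a singleton, because $\K_0$ would vanish at that vertex. So $G$ is nearly regular.

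Otherwise, by Lemma \ref{lemma:odlyzko}, each $a\notin T$ meets the condition imposed by $H$ with probability at most $\frac34\cdot2^{-(k-1)}$, independently. There are $e^{o(n)}$ choices for $T$, $\K_0$, $H$ and the common degree outside $T$. Once the edges meeting $T$ are exposed, the degree sequence of the remaining graph is prescribed. By Lemma \ref{lemma:degrees}(ii), it occurs with probability $O(\rho_{n-|T|})=\rho_ne^{o(n)}$. Multiplying these bounds completes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm:small} and \ref{thm:fixed}}\label{sec:count}

Throughout this section, $s:=k-1$. The next bound shows that each additional class is worth a factor of $n$.

\begin{lemma}[Counting by classes]\label{lemma:classes}
Let $2\le k\le n^{1/12}$ and $0\le c\le s$. The probability that $G_n$ has walk rank $k$ and is nearly regular with $c$ classes is at most
$$ k^{O(k)}\,n^{3s/2+c}\,2^{-s(n-k)}\rho_n. $$
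\end{lemma}
\begin{proof}
Put $m:=n-|T|=n-s-c$. There are at most $k^{O(k)}n^{s+c}$ ways to choose $T$, its partition, the vectors $y_i$, and the vertices of $T_0$ that are adjacent to everything outside $T$. Fix these choices and the common degree $D$ outside $T$. We expose the graph in three steps.

First expose the edges inside $T$. For $x\in\K_0$, the constant value $\gamma(x)$ of $Sx$ off $T$ is determined by our choices. Since $Sx-\gamma(x)\1\in\K_0$, we have $y_i^\T Sx=\gamma(x)\,y_i\cdot\1$ for every $i$. These are $sc$ independent linear conditions on a symmetric $T\times T$ matrix. With the diagonal fixed, their rank is at least $sc-|T|$. So they hold with probability at most $2^{-sc+|T|}$.

Next expose the edges between $T$ and its complement. They have the form required by Definition \ref{def:nearly} with probability $2^{-sm}$. Given this, the signs $\sigma_{ai}$ are independent and uniform. The relation $y_i\cdot(A\1-D\1)=0$ prescribes $\sum_a\sigma_{ai}$ for each $i$. This costs a further factor of at most $m^{-c/2}$.

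Finally, the degree sequence of the graph outside $T$ is prescribed, with $\mu_1=2D-m+O(k)$. By Lemma \ref{lemma:degrees}(ii), this step contributes $O(k\rho_m)$ after summation over $D$. Since $\rho_m=\rho_nn^{(s+c)/2}e^{O(k)}$, the product of all the factors is as claimed.
\end{proof}

\subsection{Exceptional sets made of pairs}
We now fix $k$ and examine the case $c=s$. Here $T_0$ is empty and every class is a pair $\{u_i,u_i'\}$. Label the pairs so that $u_i<u_i'$ and $u_1<\dots<u_s$. Let $b_i=1$ for anti-twins and $b_i=0$ for twins. Set $m:=n-2s$ and
$$ x_i:=e_{u_i}+(2b_i-1)e_{u_i'},\qquad y_i:=e_{u_i}-(2b_i-1)e_{u_i'}, $$
$$ z:=\1-\sum_ib_ix_i=\sum_{a\notin T}e_a+\sum_i(1-b_i)y_i. $$
Then $\K_0=\spn\{x_1,\ldots,x_s\}$, and $z$ spans the orthogonal complement of $\K_0$ in $\K$. Each $Sx_i$ lies in $\K$ and vanishes off $T$. As $S$ is symmetric, it follows that
\begin{equation}\label{eq:invariant}
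S\K_0\subseteq\K_0,\qquad Sz=\theta z,
\end{equation}
where $\theta=2D-n$ and $D$ is the common degree outside $T$.

Conversely, fix the pairs, $b$, and an integer $\theta\equiv n\pmod2$. We compute the probability of \eqref{eq:invariant}. The inclusion $S\K_0\subseteq\K_0$ amounts to two requirements:
\begin{itemize}
\item each row $a\notin T$ of $S$ restricts to $\sigma_{ai}y_i$ on the $i$th pair;
\item the block of $S$ between the $i$th and $l$th pairs is $M_{il}x_ix_l^\T+N_{il}y_iy_l^\T$ for some numbers $M_{il},N_{il}$.
\end{itemize}
For $i\ne l$, four of the sixteen sign matrices have this form, namely those with $(M_{il},N_{il})=(\pm1,0)$ or $(0,\pm1)$. For $i=l$, both possible blocks have this form, with $(M_{ii},N_{ii})=(-1,0)$ or $(0,-1)$. Hence
\begin{equation}\label{eq:cost}
\Prob(S\K_0\subseteq\K_0)=2^{-sm}4^{-\binom s2}=2^{-s(n-k)}.
\end{equation}
Given this event, $M$ has the distribution described in Section \ref{sec:results}. The signs $\sigma_{ai}$ and the edges outside $T$ are uniform, and independent of each other and of $(M,N)$.

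On this event $Sz\perp\K_0$. Testing $Sz=\theta z$ against $y_i$ and $e_a$ shows that it is equivalent to
\begin{align}
\sum_{a\notin T}\sigma_{ai}&=\theta(1-b_i)-2\sum_l(1-b_l)N_{il}&&(1\le i\le s),\label{eq:sums}\\
\delta_a&=\theta+1-2\sum_i(1-b_i)\sigma_{ai}&&(a\notin T),\label{eq:deltas}
\end{align}
where $\delta_a=2d_a-(m-1)$ and $d_a$ is the degree of $a$ in the graph induced outside $T$.

When \eqref{eq:invariant} holds, $S$ acts on the basis $x_1,\ldots,x_s,z$ by the block diagonal matrix $2M\oplus\theta$, and $\1$ has coordinates $(b,1)$. Therefore
\begin{equation}\label{eq:rank}
r(G)=k\iff(M,b)\text{ is controllable and }\theta/2\text{ is not an eigenvalue of }M.
\end{equation}
In that case $G$ is nearly regular and determines the pairs, $b$ and $\theta$. So no graph is counted twice below.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $n$ be even, and write $\theta=2\vartheta$. Fix $M$, $N$, $b$ and $\vartheta$, and let $\tau:=\sum_i(1-b_i)$. The right-hand sides of \eqref{eq:sums} are even and bounded, and $m$ is even. So \eqref{eq:sums} holds with probability $(1+o(1))(\pi m/2)^{-s/2}$.

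Given \eqref{eq:sums}, the vectors $(\sigma_{ai})_{a\notin T}$ for different $i$ are independent, and each is uniform subject to its sum. Thus $m^{-1}\sum_a\sigma_{ai}\sigma_{al}\to0$ in probability for $i\ne l$. Equation \eqref{eq:deltas} prescribes the degrees
$$ d_a=\vartheta+m/2-\sum_i(1-b_i)\sigma_{ai}, $$
whose sum is even. For this sequence, $\mu_1\to\theta+1$ and $\mu_2\to(\theta+1)^2+4\tau$ in probability. By Lemma \ref{lemma:degrees}(i) and bounded convergence, the conditional probability of \eqref{eq:deltas} is
$$ (\sqrt{2e}+o(1))\,\rho_m\,e^{-(\vartheta+1/2)^2-2\tau}. $$

There are $(1+o(1))n^{2s}/(2^ss!)$ choices of pairs, and $(\pi m/2)^{-s/2}\rho_m\sim e^s(\pi n/2)^{s/2}\rho_n$. Together with \eqref{eq:cost}, this shows that the graphs with a given parameter triple $(M_0,b_0,\vartheta_0)\in\mathcal C_k$ have total probability asymptotic to
\begin{equation}\label{eq:triple}
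\frac{\sqrt{2e}\,\Theta\rho_n}{s!}\left(\frac{e(1+e^{-2})}{2}\sqrt{\frac\pi2}\,\frac{n^{5/2}}{2^{n-k}}\right)^{s}\Prob\big((M,b,\vartheta)=(M_0,b_0,\vartheta_0)\big),
\end{equation}
where the last factor refers to the random triple of Section \ref{sec:results}. In \eqref{eq:deltas} we always have $\mu_1=\theta+O(k)$, and \eqref{eq:sums} always has probability at most $m^{-s/2}$. So Lemma \ref{lemma:degrees}(ii) allows us to sum \eqref{eq:triple} over all triples by dominated convergence. Graphs with $c<s$ are negligible by Lemma \ref{lemma:classes}, and graphs that are not nearly regular are negligible by Proposition \ref{prop:reduction}. Since $e(1+e^{-2})/2=\cosh(1)$, part (i) follows.

Let $n$ be odd. We first show that $c=s$ is impossible. The left-hand side of \eqref{eq:sums} is now odd, which forces $b=0$. By \eqref{eq:rank}, this contradicts $r(G)=k$. Lemma \ref{lemma:classes} and Proposition \ref{prop:reduction} thus give the upper bound in (ii).

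For the lower bound, consider the graphs $G'$ on $n-1$ vertices that have walk rank $k-1$ and the parameters in Remark \ref{rem:path}. When $k=2$, take instead the regular graphs of degree $(n-1)/2$. By \eqref{eq:triple} or Lemma \ref{lemma:degrees}, they have probability of order $n^{5(s-1)/2}2^{-(s-1)n}\rho_{n-1}$. All their degrees are $n/2+O(1)$. On $\K=\K(G')$ we have
$$ \det(2A|_\K)=\det(S|_\K)+\1^\T\adj(S|_\K)\1=\|z\|^2\det(2M)+O(1), $$
where an empty determinant equals one. This is nonzero for large $n$, so $0$ is not a main eigenvalue of $G'$. Adding an isolated vertex therefore gives a graph of walk rank $k$. The new vertex can be chosen in $n$ ways and is isolated with probability $2^{1-n}$. Since $\rho_{n-1}\asymp\sqrt n\,\rho_n$, we obtain the lower bound in (ii). Lemma \ref{lemma:classes} then shows that $c=s-1$, and hence $|T|=2k-3$, with conditional probability $1-o(1)$.
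\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The case $k=1$ is \eqref{eq:reg}. For $k\ge2$, the upper bound follows from Proposition \ref{prop:reduction} and Lemma \ref{lemma:classes}.

By \cite{OT}, there is a constant $s_1$ such that $G_s$ is controllable with probability at least $1/2$ for all $s\ge s_1$. The disjoint union of a controllable graph on $s$ vertices and a regular graph of degree greater than $s$ has exactly $s+1$ main eigenvalues. So, for $s\ge s_1$, Lemma \ref{lemma:degrees} bounds $\Prob(r(G_n)=k)$ from below by a constant multiple of $2^{-s(n-s)}\rho_{n-s}$. This is enough, and the finitely many cases $s<s_1$ are covered by Theorem \ref{thm:fixed}. Dividing the bound of Proposition \ref{prop:reduction} by this lower bound gives the last assertion.
\end{proof}

\section{Small ball probabilities modulo a large prime}\label{sec:modp}

For the rest of the paper, $j$ and $k$ are as in Theorem \ref{thm:large}. Set $\lambda:=3j^3$, and fix a prime $p$ with $2^{\lambda-1}<p<2^\lambda$. For large $n$,
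\begin{equation}\label{eq:params}
p>n^{2j^2},\qquad k\lambda^{20}\le n.
\end{equation}
The \emph{energy} of a vector $y$ over $\F_p$ is
$$ \En(y):=\sum_u\dist(y_u/p,\Z)^2. $$
The function $\sqrt\En$ is subadditive, and $\prod_u|\cos(\pi y_u/p)|\le e^{-\En(y)}$. We use two thresholds,
$$ \Delta:=n/\lambda^6,\qquad\Delta_1:=k\lambda^2/2. $$

\begin{definition}[Structured and spread]
A vector $y\in\F_p^n$ is \emph{structured} if $\En(y)\le\Delta$. A matrix $W$ over $\F_p$ is \emph{spread} on a set $U$ of rows if $\En(W_Ux)\ge\Delta_1$ for every $x\ne0$.
\end{definition}

The number of structured vectors is at most
\begin{equation}\label{eq:structured}
e^{100\Delta}\Big(\sum_{t\in\F_p}e^{-100\dist(t/p,\Z)^2}\Big)^n\le e^{100\Delta}\big(1+p\sqrt\pi/10\big)^n\le(p/2)^n.
\end{equation}

\subsection{Structured subspaces}

\begin{lemma}\label{lemma:structured}
Let $1\le s\le5\lambda$, and let $\mathcal Y_s$ be the set of $n\times s$ matrices over $\F_p$ that have rank $s$ and structured columns. To each $Y\in\mathcal Y_s$ one can assign a set $U(Y)\subseteq[n]$ of size $O(\lambda^4)$ and a number $q(Y)\in[p^{-s},1]$ such that
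$$ \sum_{\theta\in\F_p^s}\prod_{u\in U(Y)}\Big|\cos\frac{\pi(Y\theta)_u}p\Big|\le p^sq(Y) $$
and
$$ \sum_{Y\in\mathcal Y_s}q(Y)^n\le(3/4)^{sn}e^{O(n)}. $$
\end{lemma}
\begin{proof}
Apply Lemma \ref{lemma:finger}(i) to the rows of $Y$, with $J=6s$ and with $U_0$ indexing $s$ independent rows. Let $U=U(Y)$ be the resulting set, and let $q(Y):=f_U(0)$. The first inequality was noted after \eqref{eq:fourier}.

Represent the elements of $\F_p$ by integers in $(-p/2,p/2)$. Call a row \emph{large} if it has an entry of absolute value at least $p/(12s)$. The columns have total energy at most $s\Delta$, so there are at most $144s^3\Delta=O(n/\lambda^3)$ large rows. The positions and values of the large rows and of the rows in $U$ can therefore be chosen in $e^{O(n)}$ ways. These choices determine $q(Y)$ and the set
$$ B:=\{y\in\Z^s:\ \|y\|_\infty<p/(12s),\ N_U(y)\le1/(12s)\}, $$
which contains all the other rows.

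Let $d$ be the dimension of the real span of $B$, so that $\dim\overline B\le d$. Then $U_0$ indexes $s-d$ rows that are independent modulo $\overline B$. Conditioning on the variables $\eta_u$ of the other rows gives $\Prob(X_U\in\overline B)\le(3/4)^{s-d}$. By Lemma \ref{lemma:finger}(ii) with $h=2$, we get $|B|\,q(Y)\le2(3/4)^s$. This factor applies to each of the remaining $n-O(n/\lambda^3)$ rows, and the second inequality follows.
\end{proof}

\subsection{A relative form of Odlyzko's bound}
We next need a saving for each dimension added to a subspace whose nonzero vectors all have large energy. The use of sumset growth to bound Fourier level sets is standard \cite{KKS}, and a high-dimensional comparison in a similar spirit appears in \cite{HKSS}. Here the growth comes from dilating by a small integer.

\begin{lemma}[Relative Odlyzko bound]\label{lemma:relative}
Let $m\le n$, and let $L\subseteq V\subseteq\F_p^m$ be subspaces with $\dim L\le k$ and $d:=\dim V/L\le k$. Suppose that $\En(y)\ge\Delta_1$ for every nonzero $y\in L$. Then
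$$ \sum_{y\in V}e^{-\En(y)}\le3p^de^{-d/\lambda^4}. $$
\end{lemma}
\begin{proof}
Put $t:=d/\lambda^4$. The vectors with $\En(y)\ge\Delta_1/4$ contribute at most $p^{2k}e^{-\Delta_1/4}\le1\le p^de^{-t}$. By subadditivity, the vectors of $V$ with $\En(y)<\Delta_1/4$ lie in distinct cosets of $L$. Hence there are at most $p^d$ of them, and those with $\En(y)>t$ contribute at most $p^de^{-t}$. It remains to show that
$$ B:=\{y\in V:\En(y)\le t\} $$
has at most $p^de^{-t}$ elements.

Regard $B$ as a set of integer vectors with entries in $(-p/2,p/2)$. The least common multiple of $2,\ldots,\lambda+1$ is at least $2^\lambda>p$. So an element of $B$ is determined by its residues modulo these $\lambda$ integers. Consequently, $B$ meets at least $|B|^{1/\lambda}$ residue classes modulo some $g\le\lambda+1$. The set $B':=\{y+gy':y,y'\in B\}\subseteq\Z^m$ then satisfies
$$ |B'|\ge|B|^{1+1/\lambda}. $$

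Every $x\in B'$ has $\|x/p\|_2^2\le t':=(\lambda+2)^2t<\Delta_1/4$, and its reduction modulo $p$ lies in $V$. So there are at most $p^d$ possibilities for this reduction. The vector $x$ is determined by its reduction together with the integer vector $\zeta$ nearest to $x/p$. We have $\|\zeta\|_1\le\|\zeta\|_2^2\le4t'$, which leaves at most $(2m+1)^{4t'}\le p^{4t'}$ choices for $\zeta$. Thus
$$ |B|^{1+1/\lambda}\le p^{d+4t'}. $$
Since $4t'\le5d/\lambda^2$, we conclude that $|B|\le p^{d-d/(2\lambda)}\le p^de^{-d/4}\le p^de^{-t}$.
\end{proof}

\subsection{A symmetric block}
The equation $AW=Q$, with $A$ symmetric and $W$ of rank $\ell$, contains $\binom\ell2$ redundant conditions. The next lemma shows that, on average over $W$, essentially nothing else is lost.

\begin{lemma}[Symmetric block]\label{lemma:block}
Let $Z$ be the disjoint union of sets $U_1,U_2,R\subseteq[n]$ with $|U_1|=|U_2|=k\lambda^8$ and $|R|=k\lambda^{14}$. Let $A'$ be the adjacency matrix of a uniformly random graph on $Z$. For $\ell\le k$ and $W\in\F_p^{Z\times\ell}$, put $\Pi(W):=\max_Q\Prob(A'W=Q)$. Then
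$$ \sum_W\Pi(W)\le4\cdot3^{|R|}\,p^{\ell^2/2}, $$
where the sum is over the matrices $W$ that are spread on both $U_1$ and $U_2$.
\end{lemma}
\begin{proof}
Put $U:=U_1\cup U_2$. Let $D$, $D'$ and $F$ be the $U\times U$, $R\times R$ and $R\times U$ blocks of $A'$. The equation $A'W=Q$ reads
$$ DW_U+F^\T W_R=Q_U,\qquad FW_U+D'W_R=Q_R. $$
Condition on $D'$. Eliminating $F$ gives
$$ W_U^\T DW_U=W_U^\T Q_U-(Q_R-D'W_R)^\T W_R, $$
so the symmetric matrix $W_U^\T DW_U$ is prescribed.

We bound the probability of this by Fourier inversion on the symmetric $\ell\times\ell$ matrices, using only the edges between $U_1$ and $U_2$. For symmetric $\Phi\ne0$, the coefficients of these edges in $\tr(\Phi W_U^\T DW_U)$ form the nonzero matrix $2W_{U_1}\Phi W_{U_2}^\T$. Each of its nonzero rows and columns has energy at least $\Delta_1$. So it has at least $\Delta_1$ nonzero rows, and its total energy is at least $\Delta_1^2$. The probability is therefore at most
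\begin{equation}\label{eq:gram}
p^{-\ell(\ell+1)/2}\big(1+p^{\ell^2}e^{-\Delta_1^2}\big)\le2p^{-\ell^2/2}.
\end{equation}

Now condition on $D$ as well. Then $FW_U$ and $F^\T W_R$ are both prescribed. Let $L\subseteq\F_p^U$ be the column space of $W_U$, and let $w_a$, $a\in R$, be the rows of $W_R$. Apply \eqref{eq:fourier} to the entries of $F$, and sum first over the characters dual to $FW_U$. This bounds the probability of the two equations by
$$ \Psi(W):=p^{-\ell|Z|}\sum_{X\in\F_p^{U\times\ell}}\ \prod_{a\in R}\ \sum_{y\in L}e^{-\En(y+Xw_a)}. $$

Fix $W_U$ and $X$, and let the $w_a$ be independent and uniform in $\F_p^\ell$. Let $V$ be the sum of $L$ and the column space of $X$, and let $d:=\dim V/L$. Then $Xw_a+L$ is uniform in $V/L$. By Lemma \ref{lemma:relative}, the product over $a$ has mean at most $(3e^{-d/\lambda^4})^{|R|}$. At most $p^{\ell^2+d(|U|+\ell)}$ matrices $X$ give a particular value of $d$. Since
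$$ (|U|+\ell)\log p\le3k\lambda^9\le|R|/\lambda^4-1, $$
we obtain
$$ \sum_{W_R}\Psi(W)\le p^{-\ell|U|}\,3^{|R|}p^{\ell^2}\sum_{d\ge0}e^{-d}\le2\cdot3^{|R|}p^{\ell^2-\ell|U|}. $$
Now sum over the at most $p^{\ell|U|}$ choices of $W_U$, and multiply by \eqref{eq:gram}.
\end{proof}

\section{Proof of Theorem \ref{thm:large}}\label{sec:large}

We follow the sequence $v_t:=A^{t-1}\1\bmod p$ until its span either stops growing or contains many independent structured vectors. We then take a union bound over the possible sequences.

\subsection{The stopping time}
Let $\K_t:=\spn\{v_1,\ldots,v_t\}\subseteq\F_p^n$, and let $\Str_t$ be the span of the structured vectors in $\K_t$. Let $\bar r$ be the eventual dimension of $\K_t$. Then $v_1,\ldots,v_{\bar r}$ are independent and $\K_{\bar r+1}=\K_{\bar r}$.

Suppose that $j\le r(G)\le k$. Then $\bar r\le k$. The integer matrix with columns $\1,\ldots,A^{j-1}\1$ has a nonzero $j\times j$ minor, whose absolute value is at most $n^{2j^2}<p$. So $\bar r\ge j$. The entries of these columns are at most $n^j$, so $v_1,\ldots,v_j$ are structured, by \eqref{eq:params}.

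Let $i\le\bar r$ be the largest index with $\dim\Str_i<5\lambda$. Put $s:=\dim\Str_i$ and $\ell:=i-s$. Then $i\ge j$ and $j\le s<5\lambda$. Choose $Y\in\mathcal Y_s$ with column space $\Str_i$. There are two cases.
\begin{enumerate}[(a)]
\item We have $i=\bar r$, so $\K_{i+1}=\K_i$. Put $\Str':=\Str_i$.
\item We have $\dim\K_{i+1}=i+1$ and $\dim\Str_{i+1}\ge5\lambda$. Choose $5\lambda-s$ further structured vectors which, together with $\Str_i$, span a subspace $\Str'\subseteq\K_{i+1}$ of dimension $5\lambda$.
\end{enumerate}
We call $(v_1,\ldots,v_{i+1})$ the \emph{history} of $G$. All choices in this section are made as functions of the history.

Every $y\in\K_i\setminus\Str_i$ has $\En(y)>\Delta$. So its expected energy on a random set of $k\lambda^8$ vertices exceeds $k\lambda^2=2\Delta_1$. By the Chernoff bound for sampling without replacement, this energy is less than $\Delta_1$ with probability at most $e^{-k\lambda^2/8}$. There are at most $p^k$ vectors $y$. Hence there are disjoint sets $U_1,U_2$ of size $k\lambda^8$ such that
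\begin{equation}\label{eq:spread}
\En(y_{U_1})\ge\Delta_1\quad\text{and}\quad\En(y_{U_2})\ge\Delta_1\qquad\text{for all }y\in\K_i\setminus\Str_i.
\end{equation}
Choose a set $R$ of $k\lambda^{14}$ further vertices, and put $Z:=U_1\cup U_2\cup R$ and $n':=n-|Z|$. By \eqref{eq:params}, $|Z|\le2\Delta$. Thus every vector supported on $Z$ is structured, and factors of the form $p^{O(\lambda|Z|)}$ are $e^{O(n)}$.

Finally, choose $\ell$ of the vectors $v_1,\ldots,v_i$ that span a complement of $\Str_i$ in $\K_i$, and let $W$ be the matrix with these columns. By \eqref{eq:spread}, $W$ is spread on $U_1$ and on $U_2$.

\subsection{The probability of a history}
A history prescribes $Ay$ for every $y\in\K_i$. Let $U:=U(Y)$ and $q:=q(Y)$ be given by Lemma \ref{lemma:structured}.

First expose the edges with both ends outside $Z\cup U$, and then the edges from each $a\notin Z\cup U$ to $Z\cup U$. Apply \eqref{eq:fourier}, using Lemma \ref{lemma:structured} for $y\in\Str_i$ and \eqref{eq:spread} for $y\notin\Str_i$. Independently for each such $a$, the conditions on row $a$ hold with probability at most
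$$ p^{-i}\sum_{y\in\K_i}\prod_{u\in Z\cup U}\Big|\cos\frac{\pi y_u}p\Big|\le p^{-i}\big(p^sq+p^ie^{-\Delta_1}\big)\le2p^{-\ell}q. $$

Next expose the edges inside $U\setminus Z$, and then the edges from $U\setminus Z$ to $Z$. For each row in $U\setminus Z$, the same computation with the column space of $W$ in place of $\K_i$ gives a factor $2p^{-\ell}$.

Only the edges inside $Z$ remain. They must satisfy an equation $A'W_Z=Q$. Since $q^{-|Z\cup U|}\le p^{s|Z\cup U|}=e^{O(n)}$, the probability of the history is at most
\begin{equation}\label{eq:history}
e^{O(n)}\,q(Y)^n\,p^{-\ell n'}\,\Pi(W_Z).
\end{equation}

\subsection{The number of histories}
Fix $i$, $s$, the case (a) or (b), the space $\Str'$, the set $Z$, and the restrictions of $v_1,\ldots,v_{i+1}$ to $Z$. Put $\ell':=\dim\K_{i+1}-\dim\Str'$. We claim that the number of histories with these data is at most
\begin{equation}\label{eq:count}
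e^{O(n)}\,p^{\ell'n'-i^2/2}.
\end{equation}

Call $t\le i+1$ \emph{free} if $v_t\notin\Str'+\spn\{v_1,\ldots,v_{t-1}\}$. There are exactly $\ell'$ free indices and at most $5\lambda+1$ others. Fix the set of free indices, in at most $2^{k+1}$ ways, and choose the vectors in order. A vector whose index is not free has at most $p^k$ possible values.

Let $t$ be free. The symmetry of $A$ gives
$$ v_t\cdot v_{t'}=v_{t-1}\cdot v_{t'+1}\qquad(1\le t'\le t-2), $$
and the right-hand sides are already known. The restriction of $\K_i$ to $[n]\setminus Z$ has its kernel inside $\Str_i$. So these equations have rank at least $t-2-s$ in the $n'$ unknown coordinates of $v_t$. This leaves at most $p^{n'-(t-2-s)}$ choices. The sum of $t-2-s$ over the free indices is at least $i^2/2-O(k\lambda)$. As $p^{O(k\lambda)}=e^{O(n)}$, the bound \eqref{eq:count} follows.

\subsection{The union bound}
There are $e^{O(n)}$ ways to choose $i$, $s$, the case, the sets $U_1,U_2,R$, the indices of the columns of $W$, and the restrictions to $Z$ of the other $s+1$ vectors of the history. Fix these. Multiply \eqref{eq:history} by \eqref{eq:count}, sum over $W_Z$ using Lemma \ref{lemma:block}, and sum over $Y$ using Lemma \ref{lemma:structured}. The factor $p^{\ell^2/2}$ from Lemma \ref{lemma:block} is absorbed by the factor $p^{-i^2/2}$ in \eqref{eq:count}, because $\ell\le i$.

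In case (a), $\ell'=\ell$. The total is therefore at most
$$ e^{O(n)}(3/4)^{sn}\le e^{O(n)}(3/4)^{jn}. $$
In case (b), $\ell'=\ell+1-(5\lambda-s)$, and we must also sum over the $5\lambda-s$ further structured vectors. By \eqref{eq:structured}, the total is at most
$$ e^{O(n)}(3/4)^{sn}\,(p/2)^{(5\lambda-s)n}\,p^{(1-5\lambda+s)n'}\le e^{O(n)}(3/4)^{5\lambda n}p^n\le e^{O(n)}2^{-\lambda n}. $$
Hence $\Prob(j\le r(G_n)\le k)\le e^{O(n)}(3/4)^{jn}$, with an absolute implied constant. Since $j\to\infty$ and $\log(4/3)>1/4$, Theorem \ref{thm:large} follows. \qed

\section{Conclusion}

Among graphs of walk rank at most $n/\log^{62}n$, regularity is almost always the reason for the loss of control. Up to rank $n^{1/12}$, each further reachable dimension typically comes from one or two exceptional vertices and costs a factor of about $2^{-n}$. For fixed rank and even $n$, these vertices carry a small Wigner system, whose controllability determines the leading constant.

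We have not computed the leading constant for odd $n$. Nor do our results cover the ranks between $n/\log^{62}n$ and $n-1$. In view of Remark \ref{rem:twins}, it is natural to ask whether almost every graph of walk rank at most $n-(1/2+\eps)\log_2n$ is regular. Theorem \ref{thm:small} also suggests that $\Prob(r(G_n)=k)=2^{-(1+o(1))k(n-k)}$ whenever $k<n$ and $k/\log n\to\infty$. We have proved this only for $k\le n^{1/12}$.

\end{document}
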